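# A Greedy Algorithm for Computing a Partial $p$-Wasserstein Barycenter

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $k$ probability distributions on $n$ points in total, the *$\alpha$-partial Wasserstein barycenter problem* seeks a measure of mass $\alpha$ that all $k$ distributions can supply at the least transport cost. A recent paper (Anonymous, 2027) shows that, on a fixed support of $m$ points, mass $\alpha-\delta$ can be transported at no more than the optimal cost in roughly $n(m+k)\delta^{-2}$ time. It also gives faster approximations for free support. Its proofs use a binary search around one or two levels of multiplicative weight updates.

We prove both theorems with one run of a greedy algorithm. The algorithm never guesses the optimum, and its cost is bounded by a telescoping sum, as in the analysis of greedy set cover. The fixed-support proof uses no outside result, and its running time does not depend on the costs or the masses.

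## 1 Introduction

A Wasserstein barycenter summarizes several distributions by a measure that is cheap to reach from all of them. A few outliers can pull this measure far from the bulk of the data. The partial barycenter (Kitagawa & Pass, 2015) therefore lets each input keep only an $\alpha$ fraction of its mass, and requires all the retained parts to be moved onto one common measure.

The first efficient approximation algorithms for this problem are due to Anonymous (2027), which we call the *source paper*. We give a simpler proof of its guarantees.

### 1.1 Problem Definition

**Partial barycenters.** Let $\mathsf d\colon\Omega^2\to\mathbb R_{\ge0}$ be a cost function and let $p\ge1$. Let $\mu_1,\dots,\mu_k$ be probability distributions with finite supports $X_1,\dots,X_k\subseteq\Omega$. Write $X$ for the disjoint union of the supports, $n=|X|$, and $\mu(x)=\mu_i(x)>0$ for $x\in X_i$.

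A *solution* consists of a measure $\nu$ on a finite set $Y\subseteq\Omega$ and plans $f_i\colon X_i\times Y\to\mathbb R_{\ge0}$ with
$$\sum_{y\in Y}f_i(x,y)\le\mu(x),\qquad \sum_{x\in X_i}f_i(x,y)=\nu(y).$$
Its *mass* is $\nu(Y)$ and its *cost* is $\sum_{i,x,y}f_i(x,y)\,\mathsf d^p(x,y)$. We omit the customary factor $1/k$. The set $Y$ is given in the *fixed-support* problem and may be chosen in the *free-support* problem.

**Approximation.** Let $\mathrm{OPT}$ be the optimal cost for mass $\alpha\in(0,1]$. For $\delta\in(0,\alpha)$, a solution is *$(\delta,\varepsilon)$-approximate* if its mass lies in $[\alpha-\delta,\alpha]$ and its cost is at most $(1+\varepsilon)^p\,\mathrm{OPT}$.

The *spread* $\Delta$ is the largest of $n$, the ratios between masses within one distribution, and the ratios between nonzero distances in $X$. As in the source paper, arithmetic operations and evaluations of $\mathsf d^p$ take unit time.

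### 1.2 Related Work

Le et al. (2022) give additive approximations for multimarginal partial transport. Augustino et al. (2026) apply packing solvers to multimarginal transport. Both work with the full cost tensor, whose size is exponential in $k$.

The source paper avoids this tensor, and it contains the only proofs of the theorems below that we know. It guesses the optimal cost and treats the guess as an extra packing constraint. It tests each guess with an algorithm analyzed through the regret bound of Arora et al. (2012), and then repeats the analysis for lazily updated weights. For free support it relaxes the capacities and restores them with a second multiplicative-weights procedure. We keep several of its ideas: sending mass along $k$-tuples, changing a weight only when a load reaches a multiple of the capacity, keeping a structure for each support point, and grouping pairs at similar distances.

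Exponential prices with bottleneck steps are due to Garg & Könemann (2007). Our cost analysis follows that of greedy set cover (Chvátal, 1979). The closest algorithms are those of Young (2000; 2014) for fractional covering and facility location, the first of which he credits to Garg. They also choose stars by a ratio rule, but their programs have no capacities. Young (2014) treats mixed packing and covering constraints as a feasibility problem.

Our data structure is a kinetic tournament (Basch et al., 1999) with sorted leaves, as in Overmars & van Leeuwen (1981). It is applied to the standard linearization of a ratio (Dinkelbach, 1967).

### 1.3 Our Contributions

We reprove Theorems 1 and 2 of the source paper, with slightly sharper bounds. Its additional result, an exact ellipsoid algorithm, is independent of these and is not treated here.

**Theorem 1.** *For any cost function and any fixed support $Y$ of $m$ points, a $(\delta,0)$-approximate solution can be computed deterministically in time*
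$$O\big(n(m\log^3n+k)\,\delta^{-2}\log(k+1)\big).$$

Since $k\le n\le\Delta$, this implies the source paper's bound $n(m+k)\delta^{-2}\log^{O(1)}\Delta$.

**Theorem 2.** *Let $(\Omega,\mathsf d)$ be a metric space. The following free-support solutions can be computed.*

1. *In Euclidean $\mathbb R^d$, for $0<\varepsilon\le\frac12$: a $(\delta,\varepsilon)$-approximate solution in $nk\,\varepsilon^{-O(d)}\delta^{-2}\log^{O(1)}\Delta$ time.*
2. *In Euclidean $\mathbb R^d$, for any fixed $c>1$: with high probability, a $(\delta,O(c))$-approximate solution in $O(dn\log n)+n^{1+1/c^2}k\,\delta^{-2}\log^{O(1)}\Delta$ time.*
3. *In any metric, for any $c>1$: a $(\delta,O(c))$-approximate solution in $(n^2+n^{1+1/c}k\,\delta^{-2})\log^{O(1)}\Delta$ time.*

The source paper's analysis gives $\delta^{-4}$ where we have $\delta^{-2}$. In part 2, the randomness, the fixed $c$ and the time to process the coordinates come from locality-sensitive hashing. The source paper relies on the same tool and leaves these conventions implicit.

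The new ingredient is the greedy rule. A buyer makes an offer that grows geometrically from round to round, and always picks the tuple with the least *cost divided by offer minus price*. The offer caps the prices, which enforces the capacities. The denominators telescope, which bounds the cost.

This removes the binary search, the cost constraint and its weight, the regret theorem, the analysis of lazy weights, and the entire congestion-reducing procedure. In exchange, we use tournaments where the source paper uses plain heaps.

## 2 Greedy Algorithm for the Partial Barycenter Problem

In this section we prove Theorem 1. We restate the problem in terms of stars, describe the algorithm, and then analyze it.

**Stars.** A *star* $s=(y;x_1,\dots,x_k)$ has a center $y\in Y$ and one point $x_i\in X_i$ for each $i$. Its cost is $C(s)=\sum_i\mathsf d^p(x_i,y)$. A nonnegative function $F$ on stars has mass $\sum_sF(s)$ and cost $\sum_sF(s)C(s)$. It puts *load* $F(x)=\sum_{s\ni x}F(s)$ on each $x\in X$. We call $F$ a *packing* if $F(x)\le\mu(x)$ for all $x$.

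A packing gives a solution of the same mass and cost: for each star $s$, send $F(s)$ from every $x_i$ to $y$. Conversely, a solution gives the packing
$$F(s)=\nu(y)\prod_i\frac{f_i(x_i,y)}{\nu(y)},$$
taken to be $0$ if $\nu(y)=0$, again with the same mass and cost. Fix a packing $F^*$ of mass $\alpha$ and cost $\mathrm{OPT}$.

**The greedy procedure.** Set
$$\eta=\frac{\delta}{5\alpha},\qquad \tau_t=\frac{k+1}{\alpha}(1-\eta)^{-t},\qquad T=\lceil\eta^{-2}\ln\tau_0\rceil,\qquad L=\lceil\log_{1+\eta}\tau_T\rceil .$$
The current $F$ determines the *prices*
$$\pi(x)=(1+\eta)^{\lfloor F(x)/\mu(x)\rfloor},\qquad \pi(s)=\sum_i\pi(x_i).$$
In round $t$ the *offer* is $\tau_t$, and the *ratio* of a star is
$$\rho(s)=\frac{C(s)}{\tau_t-\pi(s)}\ \text{ if }\pi(s)<\tau_t,\qquad \rho(s)=\infty\ \text{ otherwise.}\tag{1}$$

> Start with $F=0$. In each round $t=1,\dots,T$, add mass $\alpha$ to $F$ by repeating the following *step*: choose a star $s$ of minimum ratio, and increase $F(s)$ until a price changes or the round is complete. Return $F/L$.

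**Analysis.** A step that adds mass $h$ to $s$ *pays* $h\pi(x_i)$ to each of its points, at the prices in force when the step begins. Let $P$ be the total paid so far. During round $t$, define
$$G=1+\eta\big(\alpha(\tau_1+\dots+\tau_t)-P\big).$$

**Lemma 1.** *Before and after every step of round $t$, we have $\sum_sF^*(s)\,(\tau_t-\pi(s))\ge G$.*

*Proof.* A point of price $(1+\eta)^j$ has been paid at least
$$\mu(x)\sum_{i=0}^{j-1}(1+\eta)^i=\mu(x)\,\frac{\pi(x)-1}{\eta}.$$
Summing over $X$ gives $\sum_sF^*(s)\pi(s)\le\sum_x\mu(x)\pi(x)\le k+\eta P$. Since $\tau_t-\tau_{t-1}=\eta\tau_t$, we also have $\alpha\tau_t=k+1+\eta\alpha(\tau_1+\dots+\tau_t)$. Subtract the first relation from the second. □

If every star chosen so far was priced below the offer, then $G\ge1$. By Lemma 1, some star is then priced below the current offer. By induction, **every step chooses a star of finite ratio**.

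A point therefore receives load only while $\pi(x)<\tau_T\le(1+\eta)^L$. So its load never exceeds $L\mu(x)$, and its price rises at most $L$ times. Each step raises a price or ends a round. Hence the algorithm stops within $nL+T$ steps, and $F/L$ is a packing.

**Lemma 2.** *The cost of $F/L$ is at most $\mathrm{OPT}$.*

*Proof.* Let $G_t\ge1$ be the value of $G$ at the end of round $t$, and let $G_0=1$. Suppose a step of round $t$ chooses $s$. Every star $s'$ then satisfies $C(s')\ge\rho(s)(\tau_t-\pi(s'))$. Sum this against $F^*$ and apply Lemma 1. Since $G$ only falls within a round,
$$\mathrm{OPT}\ge\rho(s)\,G\ge\rho(s)\,G_t.$$
Summed over the steps of round $t$, we have $\sum h\,(\tau_t-\pi(s))=(G_t-G_{t-1})/\eta$. The round therefore costs
$$\sum h\,\rho(s)(\tau_t-\pi(s))\le\frac{\mathrm{OPT}}{\eta}\cdot\frac{G_t-G_{t-1}}{G_t}\le\frac{\mathrm{OPT}}{\eta}\ln\frac{G_t}{G_{t-1}}.$$
These bounds telescope to $\mathrm{OPT}\cdot\eta^{-1}\ln G_T$. By Lemma 1, $G_T\le\alpha\tau_T\le(1+\eta)^L\le e^{\eta L}$. So $F$ costs at most $L\cdot\mathrm{OPT}$. □

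**Lemma 3.** *The mass of $F/L$ lies in $[\alpha-\delta,\alpha]$, and $T\le L=O(\delta^{-2}\log(k+1))$.*

*Proof.* The mass is $\alpha T/L$, and $L\ge T$ because $\tau_T\ge(1+\eta)^T$. For the upper bound on $L$, use
$$\ln\tau_T\le\eta^2T+\frac{\eta T}{1-\eta},\qquad \ln(1+\eta)\ge\frac{\eta}{1+\eta}.$$
Since $\eta<\frac15$ and $\eta T\ge1$,
$$L\le1+(1+\eta)\Big(\eta+\frac1{1-\eta}\Big)T\le(1+5\eta)T.$$
So the mass is at least $\alpha(1-5\eta)=\alpha-\delta$. Finally, $T=O\big(\alpha^2\delta^{-2}\ln\frac{k+1}\alpha\big)$ and $\alpha^2\ln\frac1\alpha\le1$. □

It remains to find the best star quickly. Consider $k$ nonempty lists of items, where each item $a$ has a cost $C(a)\ge0$ and a price $\pi(a)$. A *selection* takes one item from each list. Its cost and price are the sums over its items, and its ratio is given by (1). The following lemma is proved in Appendix A.

**Lemma 4.** *For a fixed offer and $N$ items in total, a selection of minimum ratio, together with its ratio, can be maintained under $U$ price rises in $O((N+U)\log^3 (2N))$ total time.*

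*Proof of Theorem 1.* At the start of each round, build this structure for every $y\in Y$, with lists $X_1,\dots,X_k$ and costs $\mathsf d^p(\cdot,y)$. There are $T\le L$ rounds and at most $nL$ price rises overall, so the structures take $O(mnL\log^3n)$ time. Each of the $O(nL)$ steps takes a further $O(m+k)$ time to compare the $m$ best ratios and record the chosen star. Lemmas 2 and 3 complete the proof. □

## 3 A Faster Implementation for Free Support

For Theorem 2 we run the same algorithm on a compressed description of the distances. Prices and capacities stay on the individual points, so the analysis of Section 2 applies unchanged.

**Covers.** Consider a finite set $Y\subseteq\Omega$ and a family of triples $(A,B,\ell)$, where $A\subseteq X$, $B\subseteq Y$, and $\mathsf d\le\ell$ on $A\times B$. We require one triple with $A=X$ and $B=Y$. Let $\tilde{\mathsf d}(x,y)$ be the least $\ell$ among the triples with $(x,y)\in A\times B$.

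The family is a *$\gamma$-cover* if for every $z\in\Omega$ there is a $y\in Y$ such that
$$\tilde{\mathsf d}(x,y)\le\gamma\,\mathsf d(x,z)\quad\text{for all }x\in X.\tag{2}$$
Its *size* is $E=\sum(|A|+|B|)$.

**Lemma 5.** *Given a $\gamma$-cover of size $E$, a $(\delta,\gamma-1)$-approximate free-support solution can be computed in $O(kE\,\delta^{-2}\log^4E)$ time.*

*Proof.* Run the greedy procedure on $Y$ with $\tilde{\mathsf d}$ in place of $\mathsf d$. Moving every support point $z$ of a solution to its $y$ from (2) shows that the new optimum is at most $\gamma^p\,\mathrm{OPT}$. Since $\mathsf d\le\tilde{\mathsf d}$, the output has the required cost and mass.

For the implementation, call each nonempty set $A\cap X_i$ a *group*. Its price is the least price of its points, which we keep in a heap. For $y\in Y$, let list $i$ consist of the groups $A\cap X_i$ from the triples $(A,B,\ell)$ with $y\in B$, each with cost $\ell^p$.

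Every star centered at $y$ yields a selection of no larger cost and price, by taking the triples that attain $\tilde{\mathsf d}$. Every selection yields a star of no larger cost and price, by taking a lowest-priced point from each group. The ratio is nondecreasing in cost and in price, so a best selection yields a best star. We apply Lemma 4 to each $y$ in each round, and keep the best ratios in a heap over $Y$.

There are at most $kE$ items altogether. A group's price is always one of $1,1+\eta,\dots,(1+\eta)^L$, so it rises at most $L$ times, however large the group is. The structures of Lemma 4 and the heap over $Y$ therefore take $O(kEL\log^3E)$ time, as $k\le n\le E$. The group heaps take $O(EL\log E)$ time, and the steps take $O(nkL)$. □

The covers come from standard geometric constructions, given in Appendix B.

**Lemma 6.** *In the three settings of Theorem 2, one can construct, respectively:*

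1. *a $(1+\varepsilon)$-cover with size and time $n\,\varepsilon^{-O(d)}\log^{O(1)}\Delta$;*
2. *with high probability, an $O(c)$-cover with size and time $n^{1+1/c^2}\log^{O(1)}\Delta$, after $O(dn\log n)$ preprocessing;*
3. *an $O(c)$-cover of size $O(n^{1+1/c}\log\Delta)$ in $n^2\log^{O(1)}\Delta$ time.*

Lemmas 5 and 6 together prove Theorem 2.

## 4 Conclusion

One greedy rule gives both the fixed-support and the free-support guarantees. Lemmas 1–3 use nothing about the star costs except that they are nonnegative. They therefore apply to any multimarginal partial transport problem in which a tuple of minimum ratio can be found. We do not know whether the loss of $\delta$ mass can be avoided in comparable time.

## A Efficient Implementation of the Greedy Step

*Proof of Lemma 4.* Let $\tau$ be the offer. For every selection $s$ and every real $z\ge0$,
$$\rho(s)\ge z\iff C(s)+z\pi(s)\ge z\tau.\tag{3}$$
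The quantity $C(s)+z\pi(s)$ can be minimized one list at a time. We maintain a number $\lambda\le\min\rho$, initially $0$, and give each item $a$ the *key* $C(a)+\lambda\pi(a)$.

**The structure.** Sort each list by increasing cost from left to right, and play a balanced knockout tournament on it. The smaller key wins a match. Ties go to the lower price, and then to the right player. The $k$ champions form a selection $s$, whose cost and price we keep as running sums.

As $\lambda$ grows, a loser can overtake its winner only if it has a lower price. Such a match *expires* at the value of $\lambda$ where the two keys meet. Keep these values in a heap, and let $\lambda'\ge\lambda$ be the smallest, or $\infty$ if there is none. For every real $z\in[\lambda,\lambda']$, the selection $s$ minimizes $C+z\pi$. By (3),
$$\min\rho\ge\min\{\rho(s),\lambda'\}.$$

If $\rho(s)\le\lambda'$, then $s$ has minimum ratio and we stop. Otherwise we set $\lambda=\lambda'$, which preserves $\lambda\le\min\rho$. We replay the expiring match and the matches above it, and test again.

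A price rise also preserves $\lambda\le\min\rho$. After one, we replay the matches above the item and return to the test.

**Running time.** Each expiry or price rise replays $O(\log 2N)$ matches, which takes $O(\log^2 2N)$ time including heap updates. To bound the number of expiries, we count the matches currently won by the left player.

When an expiring match was last played, its winner had the higher price, and hence a strictly smaller key. So the match expires at some $\lambda>0$. Its winner also has strictly smaller cost, and so is the left player.

For $\lambda>0$, equal keys always go to the right player, whose cost is no smaller and whose price is therefore no larger. The expiring match thus passes to the right player. The matches above it see the same keys as just before the replay, so none of them passes to the left player.

Each expiry therefore lowers the count. The count starts below $N$, and a price rise increases it by $O(\log 2N)$. Hence there are $O(N+U\log 2N)$ expiries, and the lemma follows. □

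## B Choosing a Support and a Cover

We prove Lemma 6. The problem is trivial if all input points coincide. Otherwise, scale the distances so that the farthest point of $X$ from some fixed input point is at distance $\Delta$. All nonzero distances in $X$ then lie in $[1,2\Delta]$.

In each construction, $Y$ contains the input locations. For each such location $y$, we include the triple $(A,\{y\},0)$, where $A$ is the set of points of $X$ at $y$. We also include $(X,Y,\ell)$ for a sufficiently large $\ell=O(\Delta)$.

**Part 1: grids.** We use exponential grids, as in Har-Peled & Mazumdar (2004). The *scales* are the powers of $1+\varepsilon$ in $[\varepsilon/2,5\Delta]$. At each scale $r$, take a cubical grid with cells of diameter $\varepsilon r$. Add to $Y$ the center of every cell within distance $r$ of $X$. Then, for each scale $r$ and each of its cells $Q$ that meets $X$, include the triple
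$$\big(X\cap Q,\ \{y\in Y:\mathsf d(y,Q)\le r\},\ (1+\varepsilon)r\big).$$
By comparing volumes, a ball of radius $r$ meets $O(1/\varepsilon)^d$ cells of scale $r$. There are $O(\varepsilon^{-1}\log(\Delta/\varepsilon))$ scales. Listing the cells near each point and sorting them gives the stated size and time.

To verify (2), we may assume that $z$ lies in the convex hull of $X$, since projecting onto the hull increases no distance to $X$. Let $b=\mathsf d(z,X)$.

- If $b<\varepsilon$, let $y$ be the input location nearest to $z$. Every other input location is at distance at least $\frac12$ from $z$. So $\mathsf d(x,y)\le(1+2\varepsilon)\mathsf d(x,z)$ for all $x\in X$.
- If $b\ge\varepsilon$, take a scale $r\in[b,2b]$ and let $y$ be the center of the cell containing $z$. Then $\mathsf d(y,z)\le\varepsilon b$. So $|\mathsf d(x,y)-\mathsf d(x,z)|\le\varepsilon\,\mathsf d(x,z)$ for all $x\in X$.

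In both cases, each $\mathsf d(x,y)$ is zero or lies in $[\varepsilon/2,3\Delta]$. Rounding a nonzero distance up to a scale shows that $\tilde{\mathsf d}(x,y)\le(1+\varepsilon)^2\mathsf d(x,y)$. We obtain a $(1+O(\varepsilon))$-cover, and dividing $\varepsilon$ by a constant finishes part 1.

**Reduction to clusters.** For parts 2 and 3, let $Y$ be the set of input locations. If $y\in Y$ is nearest to $z$, then $\mathsf d(x,y)\le2\,\mathsf d(x,z)$ for all $x\in X$.

It therefore suffices to find, for each power of two $r\in[1,4\Delta]$, clusters $A\subseteq X$ of diameter at most $\beta r$ such that every pair at distance in $(r/2,r]$ shares a cluster. The triples $(A,A,\beta r)$ then give a $4\beta$-cover. We achieve $\beta=O(c)$ in both parts.

**Part 2: hashing.** We use hash buckets as clusters, following Har-Peled et al. (2013). Two published results are needed.

- *Johnson & Lindenstrauss (1984).* A random linear map to $O(\log n)$ dimensions preserves all distances among $n$ points within a factor of $2$, with high probability. It can be applied in $O(dn\log n)$ time.
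- *Andoni & Indyk (2006), in concatenated form.* For fixed $a>1$ and any $r>0$, there is a random hash function on $\mathbb R^d$ that can be sampled and evaluated in $d\,n^{o(1)}$ time and has the following properties. Points within distance $r$ collide with probability at least $n^{-1/a^2-o(1)}$. Points farther apart than $ar$ collide with probability at most $1/n$.

By the first result we may assume $d=O(\log n)$, at the cost of a constant factor in $\beta$. Hash $X$ with a pair of independent functions from the second result, taking $a=2c$. Keep a bucket as a cluster if all its points lie within $4cr$ of its first point.

Let $\mathsf d(x,x')\le r$. With probability at least $n^{-1/(2c^2)-o(1)}-1/n$, the bucket of $x$ contains $x'$ and contains no point farther than $2cr$ from $x$. Such a bucket is kept.

Repeat the hashing $\lceil n^{2/(3c^2)}\rceil$ times. The pair is then missed with probability $\exp(-n^{\Omega(1)})$. Each pair matters at only one scale, so a union bound over the $n^2$ pairs suffices. The size and time per scale are $n^{1+2/(3c^2)+o(1)}=O(n^{1+1/c^2})$.

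**Part 3: ball growing.** We follow Awerbuch & Peleg (1990). Start with $V=X$. While $V$ is nonempty, pick $v\in V$ and put $V_j=\{x\in V:\mathsf d(v,x)\le jr\}$. Take the least $j\ge0$ with $|V_{j+1}|\le n^{1/c}|V_j|$. Output the cluster $V_{j+1}$ and delete $V_j$ from $V$.

Since $n\ge|V_j|\ge n^{j/c}$, we have $j\le c$. The cluster's diameter is therefore at most $2(c+1)r$. When the first point of a pair at distance at most $r$ is deleted, both points lie in the cluster just output. Charging each cluster to its deleted points bounds the total size by $n^{1+1/c}$. Each cluster is found by sorting the distances from $v$, so a scale takes $O(n^2\log n)$ time. □
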